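# All Large 0/1 Search Spaces Are Equivalent for Best-first Search with Polynomial Delay and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed to enumerate programs exactly in order of predicted probability. A search space is any set of 0/1 feature vectors, and a prediction gives one weight to each of the $N$ features. We prove that when preprocessing is free, all large search spaces are equivalent. If one family of spaces with $2^{N^{\Omega(1)}}$ members can be enumerated best-first with polynomial delay and memory, then so can every family recognisable in polynomial time. The proof rests on a combinatorial theorem: every large subset of $\{0,1\}^N$ has polynomially many affine slices which together map onto a cube with small fibres.

Consequently, if keyless multi-collision resistant hash functions exist, no large family has such an algorithm. Under an exponential hardness hypothesis, quasi-polynomial delay and memory are possible exactly for the families of quasi-polynomial size. Assuming only $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$, best-first search on arbitrary probabilistic grammars with polynomial delay must keep a number of bits almost linear in the grammar size between outputs.

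## 1 Introduction

A machine-learned program synthesiser has three components. A domain-specific language (DSL) and some syntactic constraints define a search space, a model predicts weights, and a search algorithm tries programs according to these weights. Fijalkow et al. (2022) measure the last component by its *loss*, the expected number of programs tried. Their Heap Search has minimal loss, but its tables grow as it runs. Their SQRT Sampling remembers nothing, and pays with a larger loss. Later best-first algorithms are faster than Heap Search and still keep growing tables (Ameen and Lelis, 2023; Matricon et al., 2025).

Can minimal loss, small delay and small memory be had together? The designer of a synthesiser chooses the search space, so one may hope for a DSL on which they can. An ordinary hardness proof would leave this hope intact, because it builds a search space to suit itself. We ask instead what can be proved about a space chosen by somebody else.

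We show that for spaces described by binary features, the structure of a large space makes no difference. For suitable weights, a few stretches of its best-first order spell out the solutions of any given circuit. A snapshot of the algorithm's memory at the start of each stretch is then enough to list those solutions.

**Our contributions:**

- The *cube theorem*, which finds a copy of the Boolean cube, with small multiplicities, inside every large set of 0/1 vectors (Theorem 1).
- An unconditional equivalence, with free preprocessing. Polynomial delay and memory are achievable either for all large families recognisable in polynomial time, or for none (Theorem 2). This covers spanning trees, perfect matchings and grid paths as well as programs.
- Lower bounds for every large family: superpolynomial under a cryptographic assumption (Theorem 3), and nearly exponential in the logarithm of the number of programs under an exponential hypothesis (Theorem 4).
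- An almost linear memory bound for polynomial-delay search on general grammars, assuming $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$ (Theorem 5).

All algorithmic statements concern the exact order and worst-case delay.

## 2 Distribution-based search with bounded memory

A *search space* is a non-empty set $F\subseteq\{0,1\}^N$. A *prediction* is a vector $\rho$ of $N$ positive rationals. It induces the distribution
$$\mathcal D(z)\ \propto\ \prod_{i=1}^N\rho_i^{z_i}\qquad(z\in F).$$

We identify programs with derivation trees. If no derivation of a grammar visits a non-terminal twice, then a program is determined by its set of rules. This holds for instance when non-terminals record their position in the tree. Such a grammar defines a search space with one feature per rule. Every probabilistic labelling (PCFG) is a prediction, and every prediction can be renormalised into a PCFG (Chi, 1999).

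A *family* is a sequence of search spaces $F_N\subseteq\{0,1\}^N$ with membership decidable in polynomial time. It is *large* if for some $\alpha>0$ we have $|F_N|\ge2^{N^\alpha}$ for all sufficiently large $N$. For example, the spanning trees of complete graphs, padded with zero coordinates, form a large family.

An *enumerator* assigns to each input an initial state, which is a bit string. A deterministic algorithm then repeatedly maps the input and the current state to the next output and the next state, or stops. The *delay* is the longest running time of one step, and the *memory* is the greatest length of a state. The enumerator is *lean* if both are polynomial in the input length.

Computing the initial state costs nothing, which is what we mean by free preprocessing. Every ordinary algorithm with polynomial delay and polynomial space gives a lean enumerator, so our lower bounds apply to such algorithms.

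An enumerator for a family takes a prediction as input. It is *loss optimal* if it always minimises the expected position at which $z\sim\mathcal D$ first appears. Deleting a repetition or swapping an inverted pair lowers this expectation. Thus loss optimality means that the first $|F|$ outputs list $F$ by non-increasing probability. When the input is an acyclic PCFG $G$, its size $|G|$ is its bit length plus the size of its largest program. Logarithms are in base 2.

**An example.** The *coin grammar* has the rules
$$T_i\to\mathtt{one}(T_{i+1})\mid\mathtt{zero}(T_{i+1})\quad(1\le i\le N),\qquad T_{N+1}\to\mathtt x,$$
where $\mathtt{one}$ has probability $\rho_i/(1+\rho_i)$ from $T_i$. Its search space is the whole cube. If all levels had to share one probability, sorting would be easy, since only the number of ones would matter. This is why we require that the features identify the program.

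## 3 Large search spaces and the cube theorem

A *slice* of $F$ is the set of its members that satisfy a system of affine equations with integer coefficients.

**Theorem 1 (cube theorem).** *There is an absolute constant $c$ with the following property. Let $N\ge2$ and $m\ge\log(N+1)$ be integers, and let $F\subseteq\{0,1\}^N$ satisfy $|F|\ge N^{cm^4}$. Then there are an affine map $g:\mathbb Z^N\to\mathbb Z^m$ and at most $12mN$ slices of $F$, with union $Z$, such that $g(Z)=\{0,1\}^m$ and every point of $\{0,1\}^m$ has at most $48m^2$ preimages in $Z$. The map and the equations are described by $N^{O(1)}$ bits.*

The Sauer–Shelah lemma already gives a coordinate projection of $F$ onto a cube. Its fibres can be exponentially large, and an enumerator would spend exponential time inside one of them. They can also be exponentially unequal, in which case random hashing that shrinks the large fibres empties the small ones.

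**An example.** Let $F$ consist of the vectors with $N/10$ ones, and let $m\le N/10$. The projection on the first $m$ coordinates has very unequal fibres. Now impose $z_{2i-1}+z_{2i}=1$ for $i\le m$. On this slice all fibres of $g(z)=(z_2,z_4,\dots,z_{2m})$ have the same size. Fixing the remaining coordinates suitably makes $g$ a bijection.

A general $F$ has no such symmetry, so the proof creates it at random, in four steps:

1. Restrict $F$ to a Hamming sphere on which almost all pairs are far apart.
2. Impose random constraints of the form "exactly one", which produce bits with few collisions.
3. Keep a few of these bits, so that all fibres have nearly the same size.
4. Thin all fibres at once by linear hashing.

The complete proof is in Appendix A.

## 4 Enumerative methods and the equivalence theorem

We use two elementary encodings, both in the style of the classical reduction to Subset Sum. Circuits are made of NAND gates.

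**Lemma 1.** *A circuit with $n$ inputs and $k$ gates gives a system of $k+1$ affine equations over $\{0,1\}^{n+2k}$ whose solutions correspond bijectively, through their first $n$ coordinates, to the satisfying assignments. Each equation has at most four variables and integer coefficients of absolute value at most $2$.*

*Proof.* For a gate with inputs $a,b$ and output $o$, add a variable $s$ and the equation $a+b+2o-s=2$. For each $a,b\in\{0,1\}$ it has exactly one Boolean solution $(o,s)$, and there $o=\mathrm{NAND}(a,b)$. The last equation sets the output to $1$. ∎

**Lemma 2.** *Let $\Sigma$ be a slice of $F$ and $u$ an affine function with integer coefficients. There is a prediction under which every loss optimal enumerator outputs the members of $\Sigma$ consecutively, by non-decreasing $u$. Its bit length is polynomial in $N$ and in the descriptions of $\Sigma$ and $u$.*

*Proof.* Let $e_0(z)=\dots=e_q(z)=0$ define $\Sigma$. Choose integers $\Gamma,U$ such that $|e_j|<\Gamma$ and $|u|\le U$ on the cube, and put
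$$W=(2U+1)\sum_j\Gamma^je_j+u.$$
The sum vanishes only if all $e_j$ do, because the first non-zero $e_j$ is not divisible by $\Gamma$. Hence $\Sigma=\{z\in F:|W(z)|\le U\}$, and $W=u$ on $\Sigma$.

Write $W(z)=w_0+\sum_{i\ge1}w_iz_i$. Put $\Lambda=1+\sum_{i\ge1}|w_i|$, $\eta=1/(4\Lambda^2)$ and $\rho_i=1-\eta w_i$. Then
$$\sum_i|\ln\rho_i+\eta w_i|\le\sum_i\eta^2w_i^2\le\eta/4.$$
So $W(z)<W(z')$ implies $\ln\mathcal D(z)-\ln\mathcal D(z')\ge\eta-\eta/4>0$. ∎

We can therefore *replay* a slice. It suffices to store the prediction, the number $|\Sigma|$, and the state just before the first member of $\Sigma$ is output.

**Theorem 2.** *The following are equivalent.*

- *(a) Some large family has a lean loss optimal enumerator.*
- *(b) Every family has a lean loss optimal enumerator.*
- *(c) There is a lean loss optimal enumerator for all acyclic PCFGs.*
- *(d) A lean enumerator lists the satisfying assignments of any given circuit in lexicographic order.*
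- *(e) A lean enumerator lists the maximal independent sets of any given graph in lexicographic order.*

In (e), $S$ precedes $S'$ if the first vertex of their symmetric difference lies in $S$.

*Proof.* Each of (b) and (c) implies (a), by the coin grammar.

(a) ⇒ (d). Let $V\subseteq\{0,1\}^m$ be the solution set given by Lemma 1. Adding dummy gates, we may assume that $m$ exceeds any fixed constant. Put $N=m^{\lceil5/\alpha\rceil}$. Then $m\ge\log(N+1)$ and $|F_N|\ge2^{m^5}\ge N^{cm^4}$, so Theorem 1 applies to $F_N$.

Add to each of its slices the equations stating that $g(z)\in V$. By Lemma 2 with $u=\sum_i2^{m-i}g_i$, each resulting slice can be replayed in lexicographic order of $g(z)$. Our initial state holds $g$ and the replay data of all these slices, and has polynomial size.

We merge the streams. At each step we output the least value of $g$ at the head of a stream, and advance every stream past this value. This lists exactly $V$, in order. Each of the at most $12mN$ streams advances at most $48m^2$ times per output, so the delay is polynomial. Keeping only the input coordinates gives (d).

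(d) ⇒ (b), (c). After clearing denominators, the probability of a program $z$ is proportional to an integer $n(z)<2^p$. Here $p$ is polynomial in the input length, and $n(z)$ is computable in polynomial time. Encode programs uniquely by strings of a fixed length. Apply (d) to a circuit accepting exactly the pairs $(2^p-1-n(z),\,z)$ with $z$ a program.

(d) ⇒ (e). Use a circuit accepting the complemented indicator vectors of the maximal independent sets.

(e) ⇒ (d). Write the equations of Lemma 1 as a CNF in the variables $y_1,\dots,y_m$. Create one vertex for each clause and each literal. Join complementary literals, and join each clause to its literals. Order the clauses first, followed by $\neg y_1,y_1,\neg y_2,y_2,\dots$.

A maximal independent set without clause vertices contains one literal per variable and a neighbour of every clause. These sets are thus exactly the satisfying assignments. They come last, in lexicographic order of the assignments. Start from the state reached just before them. ∎

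The implication (a) ⇒ (d) only needs the order defined by $W$. So the theorem also holds when the members of a family are ranked by a sum of integer weights, as in $k$-best optimisation.

## 5 Memory lower bounds

If $\mathsf P=\mathsf{NP}$, prefix search finds the next satisfying assignment of a circuit, and all statements of Theorem 2 hold. Refuting them therefore needs a hardness assumption.

### 5.1 Every large search space

We use a weak form of a notion of Bitansky et al. (2018). A polynomial-time computable function $f_n:\{0,1\}^{2n}\to\{0,1\}^n$ is *keyless multi-collision resistant* if the following holds for some polynomial $Q$. No polynomial-time algorithm with polynomial-length advice $a_n$ outputs, for all large $n$, as many as $Q(n,|a_n|)$ distinct strings with the same image.

**Theorem 3.** *If a keyless multi-collision resistant function exists, then all statements of Theorem 2 are false. In particular, no large family has a loss optimal algorithm with polynomial delay and polynomial space.*

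*Proof.* Suppose (d) holds. Some value of $f_n$ has at least $2^n$ preimages. Take as advice a circuit accepting them, together with its initial state. For any polynomial $Q$, running $Q(n,|a_n|)$ steps takes polynomial time and, for large $n$, yields that many distinct preimages. ∎

For a quantitative bound we use the following hypothesis, which is not a standard one. It says that a table of $2^n$ answers to a search problem cannot always be rebuilt quickly from a short hint.

**Hypothesis (H).** There are $\gamma>0$ and circuits $C_n(x,w)$ of size $O(n)$, with $|x|=n$ and at most one accepted $w$ for each $x$, such that no algorithm with time $O(2^{(1+\gamma)n})$ and $O(2^{\gamma n})$ bits of advice decides $\{x:\exists w\ C_n(x,w)=1\}$ on infinitely many lengths $n$.

The witness may have length $100n$, say, so exhaustive search does not refute (H). For $F\subseteq\{0,1\}^N$ with $h=\log|F|>0$, define
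$$\kappa(F)=\frac{h}{\log(2N/h)}.$$

**Theorem 4.** *Assume (H). There are constants $\delta,c'>0$ such that the following holds for every family and every loss optimal enumerator for it. For all sufficiently large $N$ with $\kappa(F_N)\ge c'\log N$, there is a prediction of at most $N^{c'}$ bits on which the delay or the memory exceeds $2^{\delta\kappa(F_N)}$.*

The proof is in Appendix B. The bound is always at least $|F_N|^{\delta/\log(2N)}$. When $|F_N|=2^{\Omega(N)}$ it is $|F_N|^{\Omega(1)}$, within a polynomial of the cost of storing the whole space.

**Corollary.** *Assume (H). A family has a loss optimal enumerator with quasi-polynomial delay and memory if and only if $|F_N|\le2^{(\log N)^{O(1)}}$.*

*Proof.* If the size bound holds, the initial state can contain the sorted list. Otherwise, for every $k$ we have $\kappa(F_N)\ge(\log N)^k$ infinitely often, and Theorem 4 applies. ∎

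### 5.2 A standard assumption

Apart from tables computed from the grammar, SQRT Sampling holds only the current program. For loss optimal search on general grammars, a classical assumption excludes so small a memory.

**Theorem 5.** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$, and let $0<\varepsilon<1$. No loss optimal enumerator for acyclic PCFGs has polynomial delay and memory $|G|^{1-\varepsilon}\ell^{O(1)}$, where $\ell$ is the size of the largest program.*

The proof, in Appendix C, places the solutions of many unrelated circuits in one stretch of the order. A small state solves all of them while carrying almost no information about a typical one, and this yields certificates of unsatisfiability.

## 6 Discussion

### 6.1 Related work

The loss, and the contrast between enumeration and memoryless sampling, come from Fijalkow et al. (2022). Growing memory is also a feature of the classical $k$-best algorithms (Lawler, 1972; Eppstein, 1998) and of ranked query evaluation (Deep and Koutris, 2021). The algorithm of Johnson et al. (1988) for the problem in Theorem 2(e) has polynomial delay and exponential space. Our graph is the usual one from NP-hardness proofs such as theirs. For the cube, the method of Schroeppel and Shamir (1981) sorts with memory about $2^{N/2}$.

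Strozecki (2023) surveys space in enumeration. Capelli and Strozecki (2021) regularise delay in polynomial space by changing the order, and the long version of their paper shows a limitation of generic schemes that preserve it. Enumerators with precomputation and a state passed between outputs are studied by Creignou et al. (2022). These works do not give lower bounds for arbitrary algorithms on an arbitrary search space.

Theorem 1 adds control of multiplicities to the lemma of Sauer (1972) and Shelah (1972), at a polynomial cost in dimension. Its form, a projection of a section, recalls Milman's (1985) quotient of subspace theorem. Its proof adapts the debiasing trick of von Neumann (1951) and the hashing of Valiant and Vazirani (1986), and uses an inequality of Kane and Tao (2017).

The principle that short advice should not yield many solutions is that of Bitansky et al. (2018). Appendix C follows the idea of Drucker's (2013) nondeterministic direct product reductions, with the set-size test of Goldwasser and Sipser (1986).

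### 6.2 Contributions and Outlook

For binary features and free preprocessing, whether best-first search is possible with polynomial delay and memory is a single question, the same for every large family. Under either assumption of Section 5.1 the answer is no, so redesigning the search space within this class cannot help.

Our results do not exclude sharing weights between positions, or rounding them and accepting an approximate order, as Narayanan and Shmatikov (2005) do for Markov models. We leave open whether the lower bounds extend from delay to total running time, and whether the logarithmic factor in $\kappa$ is necessary.

## References

- S. Ameen and L. Lelis (2023). Program synthesis with best-first bottom-up search. *JAIR*.
- N. Bitansky, Y. T. Kalai and O. Paneth (2018). Multi-collision resistance: a paradigm for keyless hash functions. *STOC*.
- F. Capelli and Y. Strozecki (2021). From amortized to worst case delay in enumeration algorithms. arXiv:2108.10208.
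- Z. Chi (1999). Statistical properties of probabilistic context-free grammars. *Computational Linguistics*.
- N. Creignou, A. Durand and H. Vollmer (2022). Enumeration classes defined by circuits. arXiv:2205.00539.
- S. Deep and P. Koutris (2021). Ranked enumeration of conjunctive query results. *ICDT*.
- A. Drucker (2013). Nondeterministic direct product reductions and the success probability of SAT solvers. *FOCS*.
- D. Eppstein (1998). Finding the $k$ shortest paths. *SIAM J. Comput.*
- N. Fijalkow, G. Lagarde, T. Matricon, K. Ellis, P. Ohlmann and A. Potta (2022). Scaling neural program synthesis with distribution-based search. *AAAI*. arXiv:2110.12485.
- S. Goldwasser and M. Sipser (1986). Private coins versus public coins in interactive proof systems. *STOC*.
- D. Johnson, M. Yannakakis and C. Papadimitriou (1988). On generating all maximal independent sets. *Inf. Process. Lett.*
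- D. Kane and T. Tao (2017). A bound on partitioning clusters. *Electron. J. Combin.*
- E. Lawler (1972). A procedure for computing the $K$ best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*.
- T. Matricon, N. Fijalkow and G. Lagarde (2025). Eco Search: a constant-delay best-first search algorithm for program synthesis. arXiv:2412.17330.
- V. Milman (1985). Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. *Proc. AMS*.
- A. Narayanan and V. Shmatikov (2005). Fast dictionary attacks on passwords using time-space tradeoff. *CCS*.
- J. von Neumann (1951). Various techniques used in connection with random digits. *NBS Applied Mathematics Series*.
- N. Sauer (1972). On the density of families of sets. *J. Combin. Theory A*.
- R. Schroeppel and A. Shamir (1981). A $T=O(2^{n/2})$, $S=O(2^{n/4})$ algorithm for certain NP-complete problems. *SIAM J. Comput.*
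- S. Shelah (1972). A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.*
- Y. Strozecki (2023). Enumeration complexity: incremental time, delay and space. arXiv:2309.17042.
- L. Valiant and V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*

## A The cube theorem

### A.1 Choosing a scale

**Lemma 3.** *Let $T$ be an integer with $\log(N+1)<T\le N$, and let $|F|\ge(3N/T)^{3T}$. There is a Hamming sphere of radius $d\ge1$ whose intersection $F_1$ with $F$ is non-empty, such that each $z\in F_1$ is within distance $d/2$ of at most $(N+1)2^{-T}|F_1|$ members of $F_1$.*

*Proof.* Among Hamming balls $\mathcal B$ with real radius $R\in[T,N]$, choose one maximising $|F\cap\mathcal B|/R^T$. Let $n_0=|F\cap\mathcal B|$. Comparison with the whole cube gives
$$n_0\ge|F|(T/N)^T\ge27^T(N/T)^{2T}.$$
A ball of radius $2T$ has at most
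$$\sum_{j\le2T}\binom Nj\le(N/T)^{2T}(1+T/N)^N\le e^T(N/T)^{2T}$$
points, so $R>2T$. By maximality, every ball of radius $R/2$ contains at most $2^{-T}n_0$ members of $F$.

Some sphere concentric with $\mathcal B$, of radius $d\le R$, contains at least $n_0/(N+1)$ members of $F$. It satisfies the stated bound. That bound is smaller than $|F_1|$, which rules out $d=0$. ∎

### A.2 Extracting bits

For a map $g$ on a set $A$, let $\operatorname{col}(g,A)$ be the number of pairs $(z,z')\in A^2$ with $g(z)=g(z')$. Note that $\operatorname{col}(g,A)\ge|A|$.

**Lemma 4.** *Let $s\ge1$ and $m\ge\log(N+1)$ be integers, and let $T=7000sm$. If $T\le N$ and $|F|\ge(3N/T)^{3T}$, there are a non-empty slice $F^*$ and an integer affine map $g$ with $g(F^*)\subseteq\{0,1\}^m$, both described by $N^{O(1)}$ bits, such that*
$$\operatorname{col}(g,F^*)\le2(1+1/s)^m\,2^{-m}|F^*|^2.$$

*Proof.* Take $F_1$ from Lemma 3, and complement the coordinates in which the centre of the sphere is $1$. This change of variables is affine. Now $F_1$ is the slice $\sum_iz_i=d$, and we view its members as $d$-element sets. Call a pair *far* if its distance exceeds $d/2$, that is, if $k=|z\setminus z'|>d/4$.

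*One test.* Form $U\subseteq\{1,\dots,N\}$ by including each element independently with probability $q=1/(d+1)$. Form $U'\subseteq U$ by keeping each element with probability $1/2$. A set $z$ *passes* if $|z\cap U|=1$, and its *mark* is then $|z\cap U'|\in\{0,1\}$. It passes with probability $(d/(d+1))^d\ge1/e$, and given this its mark is uniform.

Two far sets both pass through a common element with probability
$$a=(d-k)q(1-q)^{d+k-1},$$
and through different elements with probability
$$b=k^2q^2(1-q)^{d+k-2}.$$
We have $a/b=d(d-k)/k^2\le12$. Each of the outcomes "both pass with marks $00$" and "both pass with marks $11$" has probability $p_==a/2+b/4$. Each of the outcomes $01$ and $10$ has probability $p_{\ne}=b/4$. Thus $1\le p_=/p_{\ne}\le25$.

*One bit.* Take $2B$ independent tests, where $B=625s$. A set *survives* if it passes all of them and exactly one of its marks is $1$. Its *value* is then the sum of its last $B$ marks. Survival is a system of affine equations, and the value is an affine function. Each set survives with probability at least $(2e)^{-2B}\ge2^{-5B}$.

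For a far pair, let $P_{vv'}$ be the probability that both sets survive, with values $v$ and $v'$. Summing over the positions of the two marks equal to $1$ gives
$$P_{01}=P_{10}=B^2p_{\ne}^2\,p_=^{2B-2},\qquad P_{00}=P_{11}=\big(B(B-1)p_{\ne}^2+Bp_=^2\big)p_=^{2B-2}.$$
Hence $1\le P_{00}/P_{01}\le1+625/B=1+1/s$. Given that both survive, their values agree with probability at most $(1+1/s)/2$.

*All bits.* Construct $m$ bits independently. Let $F^*$ consist of the members of $F_1$ that survive all of them, and let $g$ list the values. Then
$$\mathbb E|F^*|^2\ge(\mathbb E|F^*|)^2\ge2^{-6250sm}|F_1|^2.$$
Far pairs contribute at most $(1+1/s)^m2^{-m}\,\mathbb E|F^*|^2$ to the expectation of $\operatorname{col}(g,F^*)$. The number of other pairs in $F_1$ is at most
$$(N+1)2^{-T}|F_1|^2\le2^{m-750sm}\,\mathbb E|F^*|^2<2^{-m}\,\mathbb E|F^*|^2.$$
So the claimed inequality holds strictly in expectation, and therefore strictly for some outcome. Strictness forces $F^*\ne\emptyset$. There are $1+m(2B+1)\le N$ equations, and all coefficients are $N^{O(1)}$. ∎

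### A.3 Equalising the fibres

**Lemma 5.** *Let $M=100m^2$, let $F^*$ be non-empty, and let $g:F^*\to\{0,1\}^M$ satisfy $\operatorname{col}(g,F^*)\le6\cdot2^{-M}|F^*|^2$. Put $\lambda=|F^*|/2^m$. Then $\lambda\ge2^{96m^2}$, and there is a set $I$ of $m$ coordinates such that all $2^m$ fibres of $(g_i)_{i\in I}$ have size between $\lambda/2$ and $3\lambda/2$.*

*Proof.* From $\operatorname{col}(g,F^*)\ge|F^*|$ we get $|F^*|\ge2^M/6$, which gives the bound on $\lambda$.

For $S\subseteq\{1,\dots,M\}$, let $\nu(S)$ be the average of $(-1)^{\sum_{i\in S}g_i(z)}$ over $z\in F^*$. Parseval's identity gives
$$\sum_S\nu(S)^2=2^M\operatorname{col}(g,F^*)/|F^*|^2\le6.$$
A uniformly random $m$-set $I$ contains a given $k$-set with probability at most $(m/M)^k$, and has at most $m^k$ subsets of size $k$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_{\emptyset\ne S\subseteq I}|\nu(S)|\le\sum_{k\ge1}\sqrt{m^k\cdot6\,(m/M)^k}=\frac{\sqrt6}9<\frac12.$$
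Fix $I$ for which the sum is below $1/2$. By Fourier inversion, the size of each fibre divided by $\lambda$ differs from $1$ by at most this sum. ∎

### A.4 Thinning the fibres

Pairwise independence does not give polynomial bounds for all $2^m$ fibres at once. We use the following inequality of Kane and Tao (2017): for every $A\subseteq\{0,1\}^N$,
$$\#\{(z_1,z_2,z_3,z_4)\in A^4:\ z_1+z_2=z_3+z_4\text{ in }\mathbb Z^N\}\le|A|^{\log6}.\tag{1}$$
Note that $\log6<2.6$.

**Lemma 6.** *Let $P\ge3$ be prime, and let $A\subseteq\{0,1\}^N$ satisfy $P/6\le|A|\le P$. Choose $a\in\mathbb F_P^N$ and $b\in\mathbb F_P$ uniformly, and let $A_0=\{z\in A:a\cdot z=b\}$. Then for every integer $L\ge1$,*
$$\Pr[A_0\ne\emptyset]\ge\frac1{12},\qquad\Pr[|A_0|\ge L]\le\frac1{L!}+L\,2^{L^2}P^{-0.4}.$$

*Proof.* Any $k$ points of $A$ that are affinely independent over $\mathbb F_P$ all lie in $A_0$ with probability $P^{-k}$. With $\mu=|A|/P$, inclusion–exclusion gives $\Pr[A_0\neq\emptyset]\ge\mu-\mu^2/2\ge1/12$.

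The probability that $A_0$ contains $L$ affinely independent points is at most $\binom{|A|}LP^{-L}\le1/L!$. If $|A_0|\ge L$ and this does not happen, then $A_0$ contains a minimal affinely dependent set $z_1,\dots,z_k$ with $k\le L$. For such a set,
$$\sum_ic_iz_i=0,\qquad\sum_ic_i=0,$$
where all $c_i$ are non-zero and the vector $(c_i)$ is unique up to scaling.

We have $k\ge4$. Two distinct points are independent. For three distinct points, a coordinate on which they do not all agree forces some $c_i$ to vanish.

The vector $(c_i)$ spans the kernel of a $(k-1)\times k$ matrix with 0/1 entries, formed by independent rows of the displayed system. So there are at most $2^{k^2}$ possible vectors up to scaling. Fix one, and put $\widehat A(\xi)=\sum_{z\in A}\exp(2\pi\mathrm i\,\xi\cdot z/P)$. With $\xi$ uniform in $\mathbb F_P^N$, the number of solutions of $\sum_ic_iz_i=0$ in $A^k$ is
$$\mathbb E_\xi\prod_{i=1}^k\widehat A(c_i\xi)\le|A|^{k-4}\,\mathbb E_\xi|\widehat A(\xi)|^4.$$
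Here we used Hölder's inequality and the fact that each $c_i\xi$ is uniform.

The last expectation counts the solutions of $z_1+z_2=z_3+z_4$ modulo $P$. Since $P\ge3$, these are solutions over the integers. By (1), the number of $k$-tuples is thus at most $P^{k-1.4}$.

Each minimal dependent $k$-tuple contains $k-1$ independent points, so it lies in $A_0$ with probability at most $P^{-(k-1)}$. Summing over tuples, coefficient vectors and $k$ gives at most $L2^{L^2}P^{-0.4}$. ∎

### A.5 Proof of Theorem 1

Let $M=100m^2$ and $T=7000M^2$, and define $c$ by $cm^4=3T$. Then $|F|\ge N^{3T}\ge(3N/T)^{3T}$, and $|F|\le2^N$ gives $T\le N$.

Apply Lemma 4 with $M$ bits and $s=M$. Since $2(1+1/M)^M<6$, Lemma 5 applies. Keeping the coordinates in $I$, we obtain an affine map $g:F^*\to\{0,1\}^m$ whose fibres have sizes in $[\lambda/2,3\lambda/2]$, with $\lambda\ge2^{96m^2}$.

Choose a prime $P$ with $3\lambda/2<P\le3\lambda$. Draw $12m$ independent pairs $(a,b)$, and let $Z$ be the union of the sets $\{z\in F^*:a\cdot z\equiv b\pmod P\}$. Apply Lemma 6 to each fibre with $L=4m$. The probability that $Z$ misses some fibre, or that one of the sets meets some fibre in $4m$ or more points, is at most
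$$2^me^{-m}+12m\,2^m\Big(\frac1{(4m)!}+4m\,2^{-22m^2}\Big).$$
This is less than $1$ because $m\ge2$. For some outcome, $Z$ therefore meets every fibre in between $1$ and $48m^2$ points.

Represent $a$ and $b$ by integers in $[0,P)$. Each congruence is the union of the $N$ equations $a\cdot z=b+jP$ with $0\le j<N$. So $Z$ is a union of $12mN$ slices. Their descriptions have polynomial length because $P\le3\cdot2^N$. ∎

## B Proof of Theorem 4

Take $\gamma$ and $C_n$ from (H). By Lemma 1, after adding variables forced to zero, $C_n$ gives a solution set $V\subseteq\{0,1\}^m$ with $m=c_0n$, for a fixed integer $c_0$. We have $|V|\le2^n$. Choose an integer $s$ with $(1+1/s)^{c_0}\le2^{\gamma/4}$, and put $c_1=30\cdot7000\,sc_0$.

Consider $N$ with $\kappa=\kappa(F_N)\ge c'\log N$. Suppose that delay and memory are at most $2^{\delta\kappa}$ on all predictions of at most $N^{c'}$ bits. We will decide the language of (H) at length $n=\lfloor\kappa/c_1\rfloor$. If $c'$ is large enough, then $m\ge\log(N+1)$ and $\kappa\le2c_1n$.

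**Applying Lemma 4.** We have $T=7000sm\le\kappa/30\le N$. Let $h=\log|F_N|$ and $L=\log(2N/h)\ge1$. The function $T\mapsto T\log(3N/T)$ increases on $(0,N]$, so
$$3T\log(3N/T)\le\frac h{10L}\,(\log45+L+\log L)\le h.$$
Lemma 4 therefore gives $F^*$ and $g$ with $\operatorname{col}(g,F^*)\le\Delta2^{-m}|F^*|^2$, where $\Delta=2\cdot2^{\gamma n/4}$. In particular, $\lambda=|F^*|/2^m\ge1/\Delta$.

**Covering $V$.** Choose a prime $P$ with $\max(1,\lambda)<P\le2\max(1,\lambda)$. Then $\mu=\lambda/P$ lies in $[1/(2\Delta),1]$. Draw $r\in\{0,1\}^m$, $a\in\mathbb F_P^N$ and $b\in\mathbb F_P$ uniformly, and let
$$Z=\{z\in F^*:\ g(z)\oplus r\in V,\ \ a\cdot z\equiv b\pmod P\}.$$
Each coordinate of $g\oplus r$ is $g_i$ or $1-g_i$, so $Z$ is a union of $N$ disjoint slices.

For $v\in V$, let $X_v$ count the $z\in Z$ with $g(z)\oplus r=v$. Then $\mathbb EX_v=\mu$, and pairwise independence gives $\mathbb EX_v^2\le\mu+\Delta\mu^2$. Hence
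$$\Pr[X_v>0]\ge\frac{\mu^2}{\mu+\Delta\mu^2}\ge\frac1{3\Delta}.$$

Make $R=\lceil3\Delta(n+2)\rceil$ independent draws. The probability that some $v$ is never covered is at most $2^ne^{-(n+2)}<1/2$. By Markov's inequality, the total size of the sets $Z$ exceeds $2R2^n$ with probability at most $1/2$. Fix draws for which neither event occurs.

**The algorithm.** The advice consists of $g$, the shifts $r$, and the replay data of the $RN$ slices. For large $c'$, the predictions of Lemma 2 have at most $N^{c'}$ bits. On input $x$, replay all slices, and accept if some $g(z)\oplus r$ begins with $x$. This is correct because these vectors are exactly the members of $V$.

The advice has length at most $R\Theta$ and the running time is at most $R2^n\Theta$, where $\Theta=(2^{\delta\kappa}N)^{O(1)}$ with an absolute exponent. We have $N\le2^{\kappa/c'}$ and $\kappa\le2c_1n$. So a small $\delta$ and a large $c'$, depending only on (H), give $\Theta=O(2^{\gamma n/4})$. Also $R=O(n2^{\gamma n/4})$, so both resource bounds of (H) are met.

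If this happened for infinitely many $N$, it would happen for infinitely many $n$, contradicting (H). ∎

## C Proof of Theorem 5

Suppose such an enumerator exists. Let $\Pi_n$ be the set of circuits of description length $n$ with at most one satisfying assignment. We construct nondeterministic circuits of polynomial size that recognise the unsatisfiable members of $\Pi_n$.

### C.1 One short state solves many instances

For $C\in\Pi_n$, let $Az=b$ be the system of Lemma 1. Pad it so that the numbers of variables and equations are $O(n)$ and depend only on $n$. Let $p_j$ be the $j$-th prime, and take the coin grammar with $\rho_i=\prod_jp_j^{A_{ji}}$. By unique factorisation, $z$ solves the system exactly when its probability equals
$$\pi_C=\frac{\prod_jp_j^{b_j}}{\prod_i(1+\rho_i)}.$$

Fix $C_1,\dots,C_K\in\Pi_n$, where $K$ is a power of $n$ chosen below. For a non-zero $J\in\{0,1\}^K$, form a grammar $G_J$ whose initial rule selects the grammar of $C_j$, for some $j$ with $J_j=1$, with probability proportional to $1/\pi_{C_j}$. All solutions of the selected systems now have the same probability, and no other program has this probability. So these at most $K$ programs are output consecutively.

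The numbers $1/\pi_C$ have $n^{O(1)}$ bits and a common denominator $(\prod_jp_j)^{O(n)}$. Thus $|G_J|\le Kn^{O(1)}$ for large $n$, with an exponent independent of $K$, and $\ell=O(n)$. The memory is then at most $M=K^{1-\varepsilon}n^{O(1)}$. We choose $K$ so that $M=o(K)$.

The *decoder* takes $J$ and a string $\sigma$. It runs the enumerator on $G_J$ from state $\sigma$ for $K$ steps, halting if the enumerator stops or exceeds its resource bounds. For each $j$ with $J_j=1$, it answers "satisfiable" exactly when it has seen a solution for $C_j$. For $J=0$ it does nothing.

For every $J$, there is a string $\sigma(J)$ of at most $M$ bits for which all answers are correct. We choose it to depend only on $J$ and on the selected circuits.

### C.2 Counting correct runs

For $u\in\{0,1\}^i$, let $n_\sigma(u)$ count the extensions $J'\in\{0,1\}^K$ of $u$ for which the decoder, run on $(J',\sigma)$, is correct on all selected $j\le i$. Then
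$$n_\sigma(\text{empty word})=2^K,\qquad n_\sigma(u0)+n_\sigma(u1)\le n_\sigma(u),\qquad n_{\sigma(J)}(J)=1.$$

Let $J$ be uniform, let $\sigma=\sigma(J)$, and write $u=J_{<i}$. Define a distribution $q_i$ on $\{0,1,\bot\}$ by $q_i(v)=n_\sigma(uv)/n_\sigma(u)$ for $v\in\{0,1\}$, with the remaining mass on $\bot$. The product telescopes:
$$\prod_iq_i(J_i)=2^{-K}.$$

Let $r_i$ be the conditional law of $J_i$ given $(\sigma,u)$, and let $\upsilon$ be uniform on $\{0,1\}$. The chain rule for entropy gives
$$\sum_i\mathbb E\,\mathrm{KL}(r_i\|q_i)=\sum_i\mathbb E\,\mathrm{KL}(r_i\|\upsilon)=K-\mathrm H(J\mid\sigma)\le M+1.$$
Now let $i$ be uniform as well. By Pinsker's and Jensen's inequalities, the expected total variation distance between $q_i$ and $\upsilon$ is at most $2\sqrt{(M+1)/K}=o(1)$.

Call $(i,\sigma,u)$ *good* if this distance is at most $1/1000$. This has probability $1-o(1)$, uniformly in $C_1,\dots,C_K$. The same holds after conditioning on $J_i=0$, an event of probability $1/2$.

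Put $\tau=n_\sigma(u0)$. Let $Y$ be the set of extensions $J'$ of $u1$ for which the decoder is correct on all selected $j<i$ and answers "unsatisfiable" at $i$. For a good triple we have $\tau\ge1$, and:

- if $C_i$ is unsatisfiable, then $|Y|=\tau\,q_i(1)/q_i(0)\ge0.99\,\tau$;
- if $C_i$ is satisfiable, then $|Y|=\tau\,q_i(\bot)/q_i(0)\le0.003\,\tau$.

### C.3 Certificates of unsatisfiability

Choose $k$ with $\tau<2^k\le2\tau$, and a uniformly random affine map $\psi:\mathbb F_2^{K+4}\to\mathbb F_2^k$. The *test* accepts if $\psi$ vanishes somewhere on $Y\times\{0,1\}^4$. If $\tau=0$, it rejects.

For a good triple, the expected number of zeros is at least $7.9$ when $C_i$ is unsatisfiable, and at most $0.05$ otherwise. By Chebyshev's and Markov's inequalities respectively, the test errs with probability at most $0.13$.

The test is a nondeterministic circuit of polynomial size with input $C_i$. It hardwires $i,u,\sigma,\psi$, the other circuits, and their correct answers. **When $J_i=0$, none of these depends on $C_i$.** Indeed $\sigma(J)$ depends only on the selected circuits, and $\tau$ counts only runs in which $C_i$ is absent.

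Let $\mu$ be any distribution on $\Pi_n$. Draw $C_1,\dots,C_K$ independently from $\mu$, and draw $(i,J)$ conditioned on $J_i=0$. The resulting test is independent of its input $C_i\sim\mu$, and for large $n$ it errs with probability at most $1/4$. So for every $\mu$, some fixed test has error at most $1/4$.

By the minimax theorem, some distribution over tests has error at most $1/4$ on every member of $\Pi_n$. By the Chernoff and union bounds, the majority of some $O(n)$ tests is correct on all of $\Pi_n$. Majority is monotone, so this is again a nondeterministic circuit of polynomial size.

Finally, Valiant and Vazirani (1986) give a randomised polynomial-time map that keeps unsatisfiable formulas unsatisfiable, and makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. Fix as advice polynomially many random strings such that every satisfiable formula of a given length has a uniquely satisfiable image. A formula is then unsatisfiable exactly when our circuits accept all its images. Hence $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$, or equivalently $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$, contrary to the assumption. ∎
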